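# CHANNEL STRENGTH: THE MINIMAX POINT-QUERY RISK OF FRESH LOW-DIMENSIONAL TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor facing a new Gaussian multi-index task must find its $r$ relevant directions among $d$ from the same $N$ responses it uses to predict. Recent work shows that softmax attention reaches the intrinsic point-query rate $N^{-2s/(2s+r)}$ for $s$-Hölder links, $s\le1$, if a second-moment response channel has fixed strength $\gamma>0$ and $2s+r\ge2$. We determine the minimax risk up to constants, jointly in $(N,d,\gamma)$, for every fixed rank, every $0<s\le2$ and all $d\le N^{1-\alpha}$. The risk has three regimes, and one predictor built from quadratic-softmax heads attains all three without knowing $\gamma$. The intrinsic rate is attainable if and only if $d/\gamma^2=O(N^{1-2/(2s+r)})$. When $2s+r<2$, the risk is of order $(d\log N/N)^{2s/(2s+r)}$ even for a strong channel, the same as with no channel assumption. The lower bound holds for all predictors.

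## 1 INTRODUCTION

To average the right neighbours of a query, an attention head needs to know which directions the response depends on. If those directions change with each context, they can only be estimated, and the estimate may be coarser than the bandwidth at which the head should work. How much of that geometric error must appear in the prediction?

Anonymous (2027) studies this question through the principal-Hessian moment of Li (1992). That paper proves two upper bounds, one by smoothing along an estimated subspace and one by searching over subspaces. It proves no lower bound for response-based prediction, and leaves open whether its condition $2s+r\ge2$ belongs to the method or to the problem. Separately, an unknown orientation is known to cost a logarithm in pointwise estimation (Lepski & Serdyukova, 2014; Serdyukova, 2026). Those lower bounds fix the dimension and use links that tend to zero, so they do not cover tasks whose subspace is identified by a strong channel.

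**Background and current contributions.** We keep the model, query and identifying condition of Anonymous (2027), whose bounds are recalled in Section 3. Our proofs do not use those bounds.

**(1) The minimax risk.** Theorem 2 gives matching upper and lower bounds in context length, dimension and channel strength, including all logarithms. It settles the case $2s+r<2$, characterizes when the intrinsic rate is possible, and extends the smoothness range from $s\le1$ to $s\le2$.

**(2) An adaptive predictor.** Theorem 3 converts any rotation-equivariant subspace estimate into a prediction guarantee, without being told how accurate that estimate is.

**(3) A lower bound with an open channel.** We hide a narrow oscillation at the query while the rest of the link continues to reveal the subspace. This gives the sharp dependence on $d$ and $\gamma$.

## 2 ATTENTION AS GAUSSIAN SMOOTHING

**Tasks.** Let $B\in\mathbb R^{d\times r}$ have orthonormal columns, $1\le r<d$, and put $P=BB^\top$. The context consists of $N$ independent pairs

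$$X_i\sim N(0,I_d),\qquad Y_i=g(B^\top X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),$$

with $\varepsilon_i$ independent of $X_i$. The link belongs to the class $\mathcal H=\mathcal H_{s,r}(L,G)$ of functions with $|g|\le G$ and

$$|g(z)-g(z')|\le L|z-z'|^s\quad(0<s\le1),\qquad |\nabla g(z)-\nabla g(z')|\le L|z-z'|^{s-1}\quad(1<s\le2).$$

**Channel strength.** Let $\Gamma_g=\mathbb E[g(Z)(ZZ^\top-I_r)]$ with $Z\sim N(0,I_r)$. The strength of the channel is the smallest singular value $s_r(\Gamma_g)$. Its supremum over $\mathcal H$ is $\gamma_{\max}>0$. The minimax risk at the query $0$ is

$$\mathfrak R(N,d,\gamma)=\inf_{\widehat f}\ \sup_{B}\ \sup_{g\in\mathcal H:\ s_r(\Gamma_g)\ge\gamma}\mathbb E\{\widehat f-g(0)\}^2,$$

where $\widehat f$ is any measurable function of the context. The value $\gamma=0$ imposes no channel assumption. Throughout,

$$p=2s+r,\qquad \delta=\min\Big\{1,\sqrt{\frac d{N\gamma^2}}\Big\},$$

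with $\delta=1$ at $\gamma=0$. The response moment locates $P$ to accuracy $O(\delta)$ (Lemma B.5).

**Heads.** For $0\prec\Sigma\preceq I_d$, let $w_\Sigma(x)=\exp\{-\frac12x^\top(\Sigma^{-1}-I_d)x\}$. The quadratic-softmax head with precision $\Sigma^{-1}-I_d$, and its population value, are

$$\widehat m(\Sigma)=\operatorname{clip}_{[-G,G]}\frac{\sum_iw_\Sigma(X_i)Y_i}{\sum_iw_\Sigma(X_i)},\qquad m(\Sigma)=\mathbb E_{X\sim N(0,\Sigma)}\,g(B^\top X).\tag{1}$$

We define $m(\Sigma)$ in the same way for all $\Sigma\succeq0$, so the target is $m(0)=g(0)$.

## 3 BACKGROUND: TWO UPPER BOUNDS

**Theorem 1** (Anonymous, 2027, Theorems 2 and B.3)**.** *Fix $r,L,G,\sigma$ and $0<s\le1$. For $\gamma>0$, a cross-fitted head aligned with a clipped response moment has risk $O(N^{-2s/p}+\delta^{2s})$. For fixed $d$ and $\gamma$, this is $O(N^{-2s/p})$ when $p\ge2$. With no channel assumption, a comparison-selected head has risk $O((d\log N/N)^{2s/p})$.*

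The first bound charges the entire subspace error as bias. The second pays for a search over all subspaces, including those the channel has ruled out. Both charges can be reduced.

## 4 WHAT A CHANNEL IS WORTH: THE MINIMAX RISK

For a subspace error $t\ge0$, define the oracle, extrapolation and comparison bandwidths

$$h_{\rm or}=N^{-1/p},\qquad h_{\rm ex}(t)=\frac{t}{\sqrt{\log(e+Nt^p)}},\qquad h_{\rm cmp}(t)=\Big\{\frac dN\log\Big(e+\frac{Nt^p}d\Big)\Big\}^{1/p},$$

and put $\mathfrak h(t)=h_{\rm or}+\min\{h_{\rm ex}(t),h_{\rm cmp}(t)\}$.

**Theorem 2** (Minimax risk; point query)**.** *Fix $r\ge1$, $0<s\le2$, $L,G,\sigma>0$, $0<\alpha<1$ and $0<\bar\gamma<\gamma_{\max}$. For all $N\ge N_0$, $r<d\le N^{1-\alpha}$ and $0\le\gamma\le\bar\gamma$,*

$$\boxed{\ \mathfrak R(N,d,\gamma)\asymp N^{-2s/p}+\min\left\{\Big(\frac{\delta^2}{\log(e+N\delta^p)}\Big)^{s},\ \Big(\frac{d\log(e+N\delta^p/d)}N\Big)^{2s/p}\right\}.\ }$$

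*Equivalently, $\mathfrak R\asymp\mathfrak h(\delta)^{2s}$. The implied constants and $N_0$ depend only on the fixed parameters. A single predictor that does not depend on $\gamma$ attains the upper bound. (Proof: Appendices B and C.)*

**Three regimes.** The quantity $N\delta^p$ decides the regime. While it is bounded, the unknown subspace costs only a constant factor. Beyond that, extrapolation resolves the link on a scale finer than $\delta$. For large $d$, comparison takes over when $N\delta^p$ reaches the order $d(\log d)^{p/2}\log\log d$. From there on, weakening the channel costs only a logarithm.

**Corollary 1.** *In the setting of Theorem 2:*

*(i) Along any sequence with $N\to\infty$, we have $\mathfrak R=O(N^{-2s/p})$ if and only if $d/\gamma^2=O(N^{1-2/p})$.*

*(ii) If $2s+r<2$, then $\mathfrak R\asymp(d\log N/N)^{2s/p}$ for every $\gamma\in[0,\bar\gamma]$. The same rate holds at $\gamma=0$ for every $r$ and $s$.*

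*(iii) If $d$ is bounded, then $\mathfrak R\asymp\{\log(e+N\delta^p)/N\}^{2s/p}$.*

*(Proof: Appendix A.)*

Thus the condition $2s+r\ge2$ in Theorem 1 is necessary for every predictor. So is the order of the sufficient sample size in Anonymous (2027, Eq. B.13).

Taking the better of the two bounds in Theorem 1 does not give the minimax risk:

| Setting | Best bound in Theorem 1 | Minimax risk |
|---|---|---|
| $r=1$, $s=\frac12$, fixed $d$, $\gamma=1/\log N$ | $\sqrt{\log N/N}$ | $\sqrt{\log\log N/N}$ |
| $r=2$, $s=1$, $d=N^{3/4}$, fixed $\gamma>0$ | $N^{-1/4}$ | $N^{-1/4}/\log N$ |

## 5 EXTRAPOLATION VERSUS COMPARISON: AN ADAPTIVE PREDICTOR

Form four disjoint folds of size $n=\lfloor N/4\rfloor$. Apply a *pilot rule* to each of the first three to obtain rank-$r$ projectors $\widehat P_1,\widehat P_2,\widehat P_3$. All heads use the fourth fold.

The pilot rule must be *equivariant*: for each orthogonal $O$, replacing every $X_i$ by $OX_i$ almost surely replaces $\widehat P$ by $O\widehat PO^\top$. The disagreement between pilots,

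$$\widehat\delta=\max_{i,j}\|\widehat P_i-\widehat P_j\|_{\rm op},$$

stands in for their unknown error.

**Extrapolation removes blur.** A misaligned head sees the link convolved with a Gaussian. Two further pilots suffice to estimate its covariance, because their errors point in almost orthogonal directions. With $\widehat B$ a frame for $\widehat P_1$ and $\operatorname{sym}A=(A+A^\top)/2$, set

$$\widehat S=\operatorname{sym}\{\widehat B^\top(I-\widehat P_2)(I-\widehat P_3)\widehat B\},\qquad k=\Big\lceil\tfrac1{10}\log(e+N\widehat\delta^p)\Big\rceil,\qquad b^2=h_{\rm or}^2+\widehat\delta^2/k.$$

Let $\chi(x)=(2x-1)_+^{r+4}$, and define coefficients $c_j$ through its Bernstein polynomial

$$\Phi_k(x)=\sum_{i=0}^{2k}\chi\Big(\frac i{2k}\Big)\binom{2k}ix^i(1-x)^{2k-i}=\sum_{j=k+1}^{2k}c_jx^j.$$

The extrapolation predictor combines $k=O(\log N)$ heads:

$$\widehat f_{\rm ex}=\sum_{j=k+1}^{2k}c_j\widehat m(\Sigma_j),\qquad \Sigma_j=\widehat B\{(j+1)b^2I_r-\widehat S\}\widehat B^\top+I_d-\widehat P_1.\tag{2}$$

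**Three heads serve two subspaces.** For rank-$r$ projectors $Q,Q'$, let $\Pi$ project onto the sum of their ranges. For $0<h\le\frac12$, put $D=h^2\Pi+I-\Pi$, $V=(\Pi-Q)/4$, $V'=(\Pi-Q')/4$ and

$$\widehat T_h(Q,Q')=\widehat m(D+V)+\widehat m(D+V')-\widehat m(D+V+V').\tag{3}$$

This symmetric statistic is accurate as soon as *either* projector is close to $P$.

Put $h_j=(jd/N)^{1/p}$ for $1\le j\le J=\lceil\log_2(1/h_1)\rceil$. Among rank-$r$ projectors within operator distance $2^jh_1$ of $\widehat P_1$, let $\mathcal Q_j$ be a maximal set with pairwise distances greater than $h_1$. A candidate $u$ consists of a level $j$ and a projector $Q_u\in\mathcal Q_j$, and has bandwidth $h_u=h_j$. For a sufficiently large constant $\lambda=\lambda(r,s,L,G,\sigma)$, define

$$\widehat f_{\rm cmp}=\min_u\max_v\big\{\widehat T_{h_u\vee h_v}(Q_u,Q_v)+\lambda h_u^s-\lambda h_v^s\big\}.\tag{4}$$

**The switch.** Output $\widehat f=\widehat f_{\rm ex}$ on the event

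$$\mathcal E=\{d\ge3r+4,\ \ h_{\rm ex}(\widehat\delta)\le h_{\rm cmp}(\widehat\delta)\},$$

and $\widehat f=\widehat f_{\rm cmp}$ otherwise.

**Theorem 3** (From any equivariant pilot to prediction)**.** *There are $C,N_0$ depending only on $(r,s,L,G,\sigma,\alpha)$ such that, for $N\ge N_0$, $r<d\le N^{1-\alpha}$, every equivariant pilot rule, every $B$ and every $g\in\mathcal H$,*

$$\mathbb E\{\widehat f-g(0)\}^2\le C\,\mathbb E\,\mathfrak h\big(\|\widehat P_1-P\|_{\rm op}\big)^{2s}.$$

*(Proof: Appendix B.)*

This bound holds task by task and involves no eigengap. It therefore also covers first-moment pilots on odd links, whose second-moment channel vanishes. The principal-Hessian pilot gives the upper bound in Theorem 2.

## 6 A HIDDEN OSCILLATION LIMITS EVERY PREDICTOR

The hard links have two parts. The first is constant near the query and supplies the required channel strength. The second is an oscillation at the query, of width $h$, height of order $h^s$ and unknown sign. The subspace is tilted at random by an amount that the first part cannot resolve.

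Two obstacles arise when $d$ grows. First, nonlinear functions of the responses could reveal the sign even when their mean does not. We prevent this by choosing an oscillation whose odd powers, up to a fixed order, have no low frequencies.

Second, the context can carry order $d$ nats about the tilt, so we cannot simply compare each hypothesis with pure noise. We instead change the sign in one block of observations at a time. Each change costs little, because two posterior draws of the tilt are rarely close enough for their oscillations to correlate. Appendix C gives the argument.

## 7 RELATED WORK

**In-context regression.** Kim et al. (2024) and Ching et al. (2026) obtain nonparametric rates for Transformers, and Oko et al. (2024) treat a subspace shared across tasks. The fresh-subspace setting and the response-moment head come from Anonymous (2027), which credits their first version to Anonymous (2026).

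**Pointwise estimation with unknown orientation.** For fixed $d$, Goldenshluger & Lepski (2008) attain squared risk $(\log N/N)^{2s/(2s+1)}$ for single-index functions in white noise. Lepski & Serdyukova (2014) prove the regression lower bound and attain it for $d=2$. Serdyukova (2026) proves the corresponding multi-index lower bound. These results contain neither a channel constraint nor sharp dependence on $d$. Integrated loss behaves differently (Gaïffas & Lecué, 2007; Klock et al., 2021).

**Origins of the techniques.** Statistic (3) adapts the convolution comparisons of Goldenshluger & Lepski (2008) and the Gaussian pair smoothers of Anonymous (2027). The min–max readout follows Juditsky & Nemirovski (2018); see also Cai & Low (2004).

Extrapolating from added Gaussian blur is the SIMEX idea of Cook & Stefanski (1994). Logarithmic gains under Gaussian blur, and high-frequency hard instances, are classical in deconvolution (Fan & Truong, 1993). Sawaya et al. (2024) deconvolve the error of an estimated single index when $d\asymp N$. Second moments restricted by overlap are a standard tool for planted models; see Bandeira et al. (2022).

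## 8 LIMITATIONS

The results assume Gaussian design and noise, a query at the origin, and fixed known $(r,s,L,G,\sigma)$. They do not cover $s>2$ or $d=N^{1-o(1)}$. For $s\le1$, the gain over the better of the two bounds in Theorem 1 is at most logarithmic, and Theorem 2 shows that no larger gain exists.

Our predictor uses several heads with a signed or min–max readout. Its extrapolation branch runs in polynomial time given the pilots, but its comparison branch is exponential in $d$. We do not know whether that cost is necessary.

## 9 CONCLUSION

In the worst case, a response channel affects point prediction only through the subspace accuracy $\delta$ that it guarantees. The best attainable resolution is $\mathfrak h(\delta)$, and quadratic-softmax heads reach it without knowing the strength of the channel.

## AI USE STATEMENT

An AI model produced the results, proofs and text. They have not been independently refereed.

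## REPRODUCIBILITY STATEMENT

The paper has no experiments. All new theorems are proved in the appendices.

## REFERENCES

Anonymous. Geometry-adaptive attention enables intrinsic-dimensional prediction. Under review, 2026. As cited in Anonymous (2027).

Anonymous. Task geometry: Response channels predict explicit recovery and attention localization. ICLR submission, 2027.

A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727, 2022.

T. Cai and M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 2004.

M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, and R. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. *ICML*, 2026.

J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 89, 1994.

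J. Fan and Y. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21, 1993.

S. Gaïffas and G. Lecué. Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, 1, 2007.

A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14, 2008.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

J. Kim, T. Nakamaki, and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*, 2024.

T. Klock, A. Lanteri, and S. Vigogna. Estimating multi-index models with response-conditional least squares. *Electronic Journal of Statistics*, 15, 2021.

O. Lepski and N. Serdyukova. Adaptive estimation under single-index constraint in a regression model. *Annals of Statistics*, 42, 2014.

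K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 87, 1992.

K. Oko, Y. Song, T. Suzuki, and D. Wu. Pretrained transformer efficiently learns low-dimensional target functions in-context. *NeurIPS*, 2024.

K. Sawaya, Y. Uematsu, and M. Imaizumi. High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812, 2024.

N. Serdyukova. Pointwise minimax lower bounds under a multi-index constraint: The price of an unknown orientation. arXiv:2610.19208, 2026.

## APPENDIX SCOPE

Appendix A records properties of the rate and derives Corollary 1. Appendix B proves Theorem 3 and the upper bound in Theorem 2. Appendix C proves the lower bound.

## A NOTATION AND CONVENTIONS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ depend only on the fixed parameters, never on $(N,d,\gamma)$. We always assume $N\ge N_0$ and $d\le N^{1-\alpha}$. For rank-$r$ projectors we use

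$$\|(I-P)Q\|=\|P-Q\|,\qquad \operatorname{tr}\{P(I-Q)\}\le r\|P-Q\|^2.$$

**Lemma A.1** (Properties of the rate)**.**

*(a) $\mathfrak h(ut)\le C(1+u)\mathfrak h(t)$ for $u,t\ge0$.*

*(b) If $h_{\rm ex}(t)>h_{\rm cmp}(t)$, then $h_{\rm cmp}(t')\le C\mathfrak h(t')$ for all $t'\ge t$. If $d\le d_0$, this conclusion holds for all $t'\ge0$, with $C$ also depending on $d_0$.*

*(c) If $t\le1$ and $h_{\rm ex}(t)\le h_{\rm cmp}(t)$, then $Nt^p\le Cd^2$ and $t\le N^{-\alpha/(2p)}$.*

*Proof.* For $u\ge1$ and $x\ge0$, we have $\log(e+u^px)\le(1+p\log u)\log(e+x)$.

(a) For $u\ge1$, replacing $t$ by $ut$ multiplies each bandwidth by at most $u$. For $0<u<1$, it decreases $h_{\rm cmp}$ and multiplies $h_{\rm ex}$ by at most $u\sqrt{1+p\log(1/u)}\le C$. The case $u=0$ is immediate.

(b) For $u\ge1$, the ratio $h_{\rm ex}/h_{\rm cmp}$ is multiplied by at least $u(1+p\log u)^{-1/2-1/p}\ge c$. This proves the first claim. For the second, put $y=N(t')^p$. The inequality $d_0\log(e+y)\le C\{1+y/\log^{p/2}(e+y)\}$ gives $h_{\rm cmp}\le C(h_{\rm or}+h_{\rm ex})$.

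(c) With $y=Nt^p\le N$, the hypothesis implies $y\le d\log^{1+p/2}(e+y)$. Hence $y\le Cd^2$ and $t^p\le N^{-\alpha}\log^{1+p/2}(e+N)\le N^{-\alpha/2}$. □

*Proof of Corollary 1.* With $y=N\delta^p$,

$$N\mathfrak h(\delta)^p\asymp1+\min\{y/\log^{p/2}(e+y),\ d\log(e+y/d)\}.$$

Since $d\log(e+y/d)\ge\log(e+y)$, this is bounded exactly when $y$ is bounded. That proves (i).

In either case of (ii), $y/d\ge cN^\beta$ for a fixed $\beta>0$, because $\delta\ge c\sqrt{d/N}$ in the first case and $\delta=1$ in the second. The minimum is then of order $d\log N$. Part (iii) follows from Lemma A.1(b). □

## B THE ADAPTIVE PREDICTOR: UPPER BOUND

### B.1 BIAS AND DEVIATION OF ONE HEAD

Every $g\in\mathcal H$ satisfies

$$\big|\tfrac12\{g(z+y)+g(z-y)\}-g(z)\big|\le L|y|^s.\tag{B.1}$$

Gaussian symmetry and Jensen's inequality therefore give, for $\Sigma,\Sigma'\succeq0$,

$$|m(\Sigma+\Sigma')-m(\Sigma)|\le L\{\operatorname{tr}(P\Sigma')\}^{s/2}.\tag{B.2}$$

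**Lemma B.1** (Head deviation)**.** *For fixed $0\prec\Sigma\preceq I$ and $t>0$,*

$$\mathbb P(|\widehat m(\Sigma)-m(\Sigma)|>t)\le2\exp(-cN\sqrt{\det\Sigma}\,t^2).$$

*Proof.* Because of clipping, we may assume $t\le2G$. The weight $w=w_\Sigma(X)$ lies in $(0,1]$ and satisfies $\mathbb Ew=\mu:=\sqrt{\det\Sigma}$ and $\mathbb EwY=\mu m(\Sigma)$.

Put $\xi=Y-m(\Sigma)-t$. Since $|\xi|\le4G+|\varepsilon|$, we have $\mathbb E[\xi^2e^{|\xi|}\mid X]\le C'$ for a constant $C'\ge G$. With $u=t/(2C')\le1$,

$$\mathbb Ee^{uw\xi}\le1-u\mu t+C'u^2\mu\le e^{-\mu t^2/(4C')}.$$

The event $\widehat m-m>t$ implies $\sum_iw_i\xi_i>0$, so Markov's inequality bounds the upper tail. The lower tail is treated in the same way. □

### B.2 LOCAL COMPARISON

**Lemma B.2** (Comparison risk)**.** *Conditionally on the pilots, the risk of $\widehat f_{\rm cmp}$ is at most $Ch_{\rm cmp}(\|\widehat P_1-P\|)^{2s}$.*

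*Proof.* For large $N$, all $h_j\le\frac12$. Let $T_h$ be (3) with $m$ in place of $\widehat m$.

*Bias.* Since $V\preceq D+V\preceq h^2I+I-Q$, (B.2) gives, for every $Q'$,

$$\begin{aligned}|T_h(Q,Q')-g(0)|&\le|m(D+V)-m(0)|+|m(D+V'+V)-m(D+V')|\\&\le2Lr^{s/2}(h^s+\|Q-P\|^s).\end{aligned}\tag{B.3}$$

*Deviation.* The three covariances in (3) are at most $I$ and have determinant at least $h^{2r}4^{-r}$.

For $Q\in\mathcal Q_j$, write $Q-\widehat P_1=2^jh_1A_1A_2^\top$ with $A_1,A_2\in\mathbb R^{d\times2r}$ of norm at most one. Cover both operator-norm balls at radius $2^{-j-2}$. Two projectors assigned the same pair of centres are within distance $h_1$, so the volume bound gives

$$|\mathcal Q_j|\le(1+2^{j+3})^{4rd}.$$

Thus at most $e^{Cjd}$ candidate pairs have larger level $j$.

Abbreviate $\widehat T_{uv}=\widehat T_{h_u\vee h_v}(Q_u,Q_v)$, and similarly $T_{uv}$. Let

$$\Xi=\max_{u,v}\{|\widehat T_{uv}-T_{uv}|-\lambda_0(h_u\vee h_v)^s\}_+.$$

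Since $Nh_j^p=jd$, Lemma B.1 shows that, for a large constant $\lambda_0$,

$$\mathbb P(\Xi>t)\le6\sum_{j\ge1}\exp(Cjd-c\lambda_0^2jd-cNh_j^rt^2)\le Ce^{-cNh_1^rt^2}.$$

Hence $\mathbb E\Xi^2\le C/(Nh_1^r)\le Ch_1^{2s}$.

*Readout.* Take $\lambda=\lambda_0+2Lr^{s/2}$. With $\Delta_1=\|\widehat P_1-P\|$, the level

$$j=\max\{1,\lceil\log_2(\Delta_1/h_1)\rceil\}\le C\log(e+N\Delta_1^p/d)$$

contains a candidate $*$ with $\|Q_*-P\|\le h_1$. Put $\zeta=\Xi+2Lr^{s/2}h_1^s$. By (B.3),

$$|\widehat T_{*v}-g(0)|\le\lambda(h_*^s+h_v^s)+\zeta\quad\text{for every }v.$$

Choosing $u=*$ in (4) gives $\widehat f_{\rm cmp}\le g(0)+2\lambda h_*^s+\zeta$. Choosing $v=*$ for each $u$, and using symmetry, gives $\widehat f_{\rm cmp}\ge g(0)-2\lambda h_*^s-\zeta$. Finally, $h_*\le Ch_{\rm cmp}(\Delta_1)$. □

### B.3 THE EXTRAPOLATION KERNEL

**Lemma B.3.** *We have $\sum_jc_j=1$ and $\sum_j|c_j|\le9^k$. If $\varphi_j$ is the density of $N(0,jI_r)$, the even kernel $\mathcal K_k=\sum_jc_j\varphi_j$ satisfies $\int|z|^s|\mathcal K_k(z)|\,dz\le C$, uniformly in $k$.*

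*Proof.* The first claim is $\Phi_k(1)=1$. Expanding $(1-x)^{2k-i}$ gives $\sum_j|c_j|\le\sum_i\binom{2k}i2^{2k-i}=9^k$.

For $l\le2k$, the derivative $\Phi_k^{(l)}$ on $[0,1]$ is $(2k)!/(2k-l)!$ times a convex combination of $l$-th differences of $\chi$ with step $1/(2k)$. Higher derivatives vanish. Hence $|\Phi_k^{(l)}|\le\sup_{[0,1]}|\chi^{(l)}|$ for $l\le r+3$.

The Fourier transform of $\mathcal K_k$ is $\Phi_k(e^{-|\xi|^2/2})$. Since $\Phi_k(0)=0$, this function and its derivatives through order $r+3$ are bounded by $C(1+|\xi|)^{r+3}e^{-|\xi|^2/2}$. Fourier inversion gives $|\mathcal K_k(z)|\le C(1+|z|)^{-r-3}$, which suffices because $s\le2$. □

### B.4 ESTIMATING THE BLUR

Put $\Delta=\max_i\|\widehat P_i-P\|$ and $S=\widehat B^\top(I-P)\widehat B$. Then $\widehat\delta\le2\Delta$ and $\|S\|\le\Delta^2$. Also $\|\widehat S\|\le\widehat\delta^2$, because $(I-\widehat P_j)\widehat B=(\widehat P_1-\widehat P_j)\widehat B$.

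**Lemma B.4.** *Let $d\ge3r+4$. The pilots can be realized jointly with a variable $\tau\ge0$, independent of $\Delta$, such that*

$$\mathbb E\tau^4\le Cd^{-2},\qquad \Delta^2\le(1+\tau^2)\widehat\delta^2,\qquad \|\widehat S-S\|\le3\tau\Delta^2+4\Delta^4.$$

*Proof.* By equivariance, conjugating the pilots by independent Haar rotations of $\ker P$ leaves their joint law unchanged. It also leaves $\Delta$ unchanged. We may therefore assume that $E_i=(I-P)\widehat P_i$ has range in $\mathcal W_i$, where the $\mathcal W_i$ are independent uniform $r$-dimensional subspaces of $\ker P$, independent of $\Delta$. Let $\vartheta$ be the smallest principal angle between any two of them, and put $\tau=\cot\vartheta$.

For one pair, take the first subspace to be a coordinate subspace. Represent the second as the column span of a standard Gaussian matrix with blocks $Z_1\in\mathbb R^{r\times r}$ and $Z_2\in\mathbb R^{(d-2r)\times r}$. The squared cotangent is

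$$\max_{v\ne0}\frac{|Z_1v|^2}{|Z_2v|^2}\le\|Z_1\|^2\operatorname{tr}(Z_2^\top Z_2)^{-1}.$$

Each diagonal entry of the inverse has law $1/\chi^2_\nu$ with $\nu=d-3r+1\ge5$. Its second moment is $1/\{(\nu-2)(\nu-4)\}$, which proves the first bound.

For $i\ne j$ and any $x$, we have $|(\widehat P_i-\widehat P_j)x|\ge|E_ix-E_jx|\ge\sin\vartheta\,|E_ix|$. This proves the second bound.

For $j=2,3$, the component of $(I-\widehat P_j)\widehat B$ in $\ker P$ is $(E_1-E_j)\widehat B$. The other component has norm at most $\|P(I-\widehat P_j)\|\,\|(I-\widehat P_j)\widehat B\|\le2\Delta^2$. Up to an error of norm $4\Delta^4$, the matrix $\widehat S$ is therefore the symmetric part of

$$\widehat B^\top(E_1-E_2)^\top(E_1-E_3)\widehat B.$$

The term $\widehat B^\top E_1^\top E_1\widehat B$ equals $S$. Each of the three other terms has norm at most $\Delta^2\cos\vartheta\le\tau\Delta^2$. □

### B.5 PROOF OF THEOREM 3

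Condition on the pilots and $\tau$. Outside $\mathcal E$, Lemma B.2 and Lemma A.1(a,b) bound the risk by $Ch_{\rm cmp}(2\Delta)^{2s}\le C\mathfrak h(\Delta)^{2s}$.

Now work on $\mathcal E$ and put $y=N\widehat\delta^p$. Lemma A.1(a,c) gives

$$b\le C\mathfrak h(\widehat\delta)\le C\mathfrak h(\Delta),\qquad y\le Cd^2,\qquad 32kb^2\le1.\tag{B.4}$$

Since $\|\widehat S\|\le\widehat\delta^2\le kb^2$, the matrix in braces in (2) lies between $b^2I_r$ and $4kb^2I_r$. Hence $0\prec\Sigma_j\preceq I$ and $\sqrt{\det\Sigma_j}\ge b^r$.

*Stochastic error.* We have $81^k\le81(e+y)^{0.44}$ and $Nb^p\ge\max\{1,yk^{-p/2}\}$, so $81^k\le CNb^p$. Minkowski's inequality and Lemmas B.1 and B.3 yield

$$\mathbb E\Big[\sum_jc_j\{\widehat m(\Sigma_j)-m(\Sigma_j)\}\Big]^2\le\frac{C\,81^k}{Nb^r}\le Cb^{2s}.$$

*Bias when $\tau\le1/(12k)$.* Lemma B.4 and (B.4) give $\Delta^2\le2\widehat\delta^2\le2kb^2$. Thus

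$$\|\widehat S-S\|\le\tfrac12b^2+16k^2b^4.$$

On $\mathcal E$ we have $k=O(\log N)$, while $b$ is at most a fixed negative power of $N$. So $32k^2b^2\le1$ for large $N$, and

$$\|\widehat S-S\|\le b^2,\qquad\|S\|^2\le b^2.$$

Rotate the frame $B$, and the argument of $g$ with it, so that $R=B^\top\widehat B$ is symmetric positive semidefinite. Then $R^2=I_r-S$ and $B^\top(I-\widehat P_1)B=S$. It follows that

$$B^\top\Sigma_jB=jb^2R^2+\Omega,\qquad\Omega=R(b^2I_r+S-\widehat S)R+S^2,\qquad0\preceq\Omega\preceq3b^2I_r.$$

The function $\bar g(z)=\mathbb Eg(z+\Omega^{1/2}Z)$ belongs to $\mathcal H$, and $|\bar g(0)-g(0)|\le Cb^s$ by (B.1). Using (B.1) again, with Lemma B.3,

$$\Big|\sum_jc_jm(\Sigma_j)-\bar g(0)\Big|=\Big|\int\{\bar g(bRz)-\bar g(0)\}\mathcal K_k(z)\,dz\Big|\le Cb^s.$$

*Bias when $\tau>1/(12k)$.* We have $\operatorname{tr}(P\Sigma_j)\le r(4kb^2+\Delta^2)\le5rkb^2(1+\tau^2)$. By (B.2), the squared bias is at most

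$$C\,81^kk^2(1+\tau^4)b^{2s}\le C\,81^kk^6\tau^4b^{2s}\le Cd\,\tau^4b^{2s}.$$

The last step uses $y\le Cd^2$, which gives $81^k\le Cd^{0.88}$ and $k\le C\log d$.

The conditional risk on $\mathcal E$ is therefore at most $C\mathfrak h(\Delta)^{2s}(1+d\tau^4)$. By the independence in Lemma B.4, the total risk is at most

$$C\,\mathbb E\,\mathfrak h(\Delta)^{2s}\le3C\,\mathbb E\,\mathfrak h(\|\widehat P_1-P\|)^{2s}.\qquad\square$$

### B.6 THE RESPONSE-MOMENT PILOT

Let $\widehat H=n^{-1}\sum_iY_i(X_iX_i^\top-I)$, and let $\widehat P$ project onto its $r$ eigenvectors of largest absolute eigenvalue. Since $n\ge d$, the discriminant of $\widehat H^2$ is a nonzero polynomial in the data. Ties thus have probability zero, and the rule is equivariant.

**Lemma B.5.** *If $g\in\mathcal H$ and $s_r(\Gamma_g)\ge\gamma$, then $\mathbb E\|\widehat P-P\|^4\le C\delta^4$.*

*Proof.* Since $\|\widehat P-P\|\le1$, we may assume $\delta<1$. Put $H=B\Gamma_gB^\top$ and $a_i=G+|\varepsilon_i|$.

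Condition on the noise and fix a unit vector $v$. The variables $Y_i\{(v^\top X_i)^2-1\}$ are independent, with mean $v^\top Hv$ and sub-exponential norms at most $Ca_i$. Bernstein's inequality and a $\frac14$-net of size $9^d$ give, with probability at least $1-2e^{-t}$,

$$\|\widehat H-H\|\le\frac Cn\Big\{|a|\sqrt{d+t}+(d+t)\max_ia_i\Big\}.$$

Integrating over $t$ and the noise,

$$(\mathbb E\|\widehat H-H\|^4)^{1/4}\le C\big(\sqrt{d/n}+d\sqrt{\log n}/n\big)\le C\sqrt{d/N}.$$

Weyl's inequality gives $\|\widehat H(I-\widehat P)\|\le\|\widehat H-H\|$. Hence

$$\gamma\|\widehat P-P\|\le\|H(I-\widehat P)\|\le2\|\widehat H-H\|.\qquad\square$$

*Proof of the upper bound in Theorem 2.* Theorem 3 and Lemma A.1(a) bound the risk by $C\mathfrak h(\delta)^{2s}\,\mathbb E(1+\|\widehat P-P\|/\delta)^{2s}$. The expectation is bounded by Lemma B.5, since $2s\le4$. □

## C AN OPEN CHANNEL DOES NOT REVEAL THE SIGN: LOWER BOUND

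We use Le Cam's inequality for mixtures. If $g(0)$ is constant under each of two priors, with values $2t$ apart, then the minimax risk is at least $t^2(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the total variation distance between the two laws of the data.

The classes shrink as $\gamma$ grows, and $\delta=1$ for $\gamma\le N^{-1/2}$. We may therefore assume $\gamma\ge N^{-1/2}$.

### C.1 THE HARD LINKS

**Lemma C.1** (A channel away from the query)**.** *There are $\varrho>0$, $\beta\in(0,1)$ and a Lipschitz $g_0\in\mathcal H_{s,r}(\beta L,\beta G)$ that is constant on $\{|z|\le2\varrho\}$ and has $s_r(\Gamma_{g_0})>\bar\gamma$.*

*Proof.* Choose $g\in\mathcal H$ with $s_r(\Gamma_g)>\bar\gamma$. Taking its even part preserves $\Gamma_g$ and membership in $\mathcal H$. The matrix $\Gamma_g$ is continuous under bounded pointwise convergence. After convolution with a narrow Gaussian, we may thus assume that $g$ is even and has bounded derivatives of every order. In particular, $|g(z)-g(0)|\le C|z|^2$ and $|\nabla g(z)|\le C|z|$.

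Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $t>0$, put

$$\omega_t(z)=\omega(\log|z|/\log t),\qquad g_t=g(0)+\omega_t\,(g-g(0)).$$

Then $|g_t|\le G$, and $g_t$ is constant on $\{|z|\le t^2\}$. Since $|\nabla^j\omega_t|\le C|z|^{-j}/\log(1/t)$ for $j=1,2$,

$$\nabla^2g_t=\omega_t\nabla^2g+O(1/\log(1/t)).$$

For $s=2$, the Hölder constant of $g_t$ is therefore at most $L+o(1)$. For $s<2$ the same holds, because $g_t-g$ has bounded Hessian and support in $\{|z|\le t\}$, so its Hölder constant is $O(t^{2-s})$. Take $g_0=\beta'g_t$ with $\beta'<1$ close to one and then $t$ small. □

Fix an integer $M\ge5p/(s\alpha)$. Let $F$ be a smooth even probability density on $\mathbb R^r$ supported in

$$\{\xi:\ \big||\xi_1|-1\big|\le1/(2M),\ |\xi|\le2\},$$

and put $\psi(z)=\int F(\xi)e^{i\xi^\top z}d\xi$. This is a real Schwartz function with $|\psi|\le\psi(0)=1$. For odd $l\le M$, the first coordinate of every point in the support of $F^{*l}$ is within $\frac12$ of an odd integer. Hence

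$$\operatorname{supp}F^{*l}\subset\{|\xi_1|\ge\tfrac12\}.\tag{C.1}$$

For $0<h\le N^{-\alpha/(2p)}$, define

$$g_\pm(z)=(\gamma/\bar\gamma)\,g_0(z)\pm a_0h^s\psi(z/h).$$

Both links lie in $\mathcal H$ if the constant $a_0>0$ is small. By Gaussian integration,

$$\big\|\mathbb E[\psi(Z/h)(ZZ^\top-I)]\big\|=h^{-2}\Big\|\int F(\xi)\xi\xi^\top e^{-|\xi|^2/(2h^2)}d\xi\Big\|\le Ch^{-2}e^{-1/(8h^2)}=o(N^{-1/2}).$$

The first term of $g_\pm$ has strength at least $(1+c)\gamma$. Thus $s_r(\Gamma_{g_\pm})\ge\gamma$.

Take $h=h_{\rm or}$ and a fixed frame. The two data laws have Kullback–Leibler divergence at most $Ca_0^2Nh^p=Ca_0^2$. For small $a_0$, Pinsker's and Le Cam's inequalities give

$$\mathfrak R\ge c\,h_{\rm or}^{2s}.\tag{C.2}$$

### C.2 SCALES AND THE RANDOM TILT

Let $\theta\in(0,1)$ be a small constant, to be chosen last. No constant below depends on $\theta$ until that choice is made. Put

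$$\eta=\min\{\delta,N^{-\alpha/(2p)}\},\qquad h=\theta\min\{h_{\rm ex}(\eta),h_{\rm cmp}(\eta)\},$$

$$K=\eta/h,\qquad\Lambda=Nh^p,\qquad q=d-r.$$

If $\eta<\delta$, then $N\eta^p/d\ge N^{\alpha/2}$. In that case $h_{\rm ex}(\eta)\ge h_{\rm cmp}(\eta)\ge c\,h_{\rm cmp}(\delta)$ for large $N$. So $\mathfrak h(\delta)\le C\mathfrak h(\eta)$ in all cases. By (C.2), it remains to prove $\mathfrak R\ge ch^{2s}$ when $\Lambda\ge1$.

The inequality $h\le\theta h_{\rm cmp}(\eta)$ gives $\Lambda/d\le\theta^p(p\log K+1+\Lambda/d)$. Combining this with $h\le\theta h_{\rm ex}(\eta)$ and $d\le(r+1)q$, we obtain, for small $\theta$,

$$\theta^{-1}\le K\le h^{-1},\qquad\Lambda\le e^{\theta^2K^2},\qquad\Lambda\le C_0\theta\,q\log K,\qquad N\gamma^2\eta^2\le d.\tag{C.3}$$

Draw $w$ from the uniform law $\pi$ on the unit ball of $\mathbb R^q$. Let $B_w$ have columns $\beta_w,e_2,\dots,e_r$, where

$$\beta_w=\sqrt{1-\eta^2|w|^2}\,e_1+\eta\,(0_r,w).$$

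Put

$$\phi_w(x)=a_0h^s\psi(B_w^\top x/h),\qquad\kappa(w,w')=\exp(-K^2|w-w'|^2/32).$$

**Lemma C.2** (Odd correlations)**.** *We have $|\mathbb E\sinh\{\phi_w(X)\phi_{w'}(X)/\sigma^2\}|\le Ch^p\kappa(w,w')+CN^{-5}$.*

*Proof.* For odd $l\le M$,

$$\mathbb E(\phi_w\phi_{w'})^l=(a_0h^s)^{2l}\iint F^{*l}(\xi)F^{*l}(\xi')\exp\Big(-\frac{|B_w\xi-B_{w'}\xi'|^2}{2h^2}\Big)d\xi\,d\xi'.$$

The unit vectors $\beta_w,\beta_{w'}$ form an acute angle and are orthogonal to $e_2,\dots,e_r$. By (C.1), on the support of the integrand,

$$|B_w\xi-B_{w'}\xi'|\ge|\xi_1|\sin\angle(\beta_w,\beta_{w'})\ge\frac{|\beta_w-\beta_{w'}|}{2\sqrt2}\ge\frac{\eta|w-w'|}{2\sqrt2}.$$

Also $|B_w\xi-B_{w'}\xi'|\ge|B_{w'}^\top B_w\xi-\xi'|$. Apply each bound to half of the exponent and integrate over $\xi'$. This gives $0\le\mathbb E(\phi_w\phi_{w'})^l\le Ch^{2sl+r}\kappa(w,w')$. The terms of the series for $\sinh$ beyond degree $M$ contribute at most $Ch^{2sM}\le CN^{-5}$. □

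### C.3 SEPARATING THE CHANNEL FROM THE OSCILLATION

Subtract the known constant $(\gamma/\bar\gamma)g_0(0)$ from all responses. The regression functions become $v_w\pm\phi_w$, where

$$v_w(x)=(\gamma/\bar\gamma)\{g_0(B_w^\top x)-g_0(0)\}.$$

Call an observation *near* if $X\in\mathcal N=\{|B_0^\top x|\le\varrho\}$, and *far* otherwise. Both probabilities are positive constants.

Since $|\beta_w-e_1|^2\le2\eta^2$, the event $|B_w^\top X-B_0^\top X|\le\varrho/2$ fails with probability at most $2e^{-\varrho^2/(16\eta^2)}$. On this event, $v_w$ vanishes at near points, and $\phi_w$ is smaller than any fixed power of $h$ at far points. Thus, uniformly in $w$,

$$\mathbb E[1_{\mathcal N}v_w^2]+\mathbb E[1_{\mathcal N^c}\phi_w^2]\le N^{-5}.\tag{C.4}$$

By Pinsker's inequality, replacing the regression functions by $1_{\mathcal N^c}v_w\pm1_{\mathcal N}\phi_w$ changes each data law by $O(N^{-2})$ in total variation. We work with these modified laws. We also condition on the set of near indices, whose law involves neither $w$ nor the sign. All bounds below are uniform in that set.

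Let $\mathsf{ch}$ and $\mathsf{sh}$ be the expectations of $\cosh(\phi_w\phi_{w'}/\sigma^2)$ and $\sinh(\phi_w\phi_{w'}/\sigma^2)$ given $X\in\mathcal N$. We have $\mathbb E\phi_w^2\phi_{w'}^2\le Ch^{p+2s}$. Together with Lemma C.2 and (C.4), this gives

$$1\le\mathsf{ch}\le1+Ch^{p+2s},\qquad|\mathsf{sh}|\le Ch^p\kappa(w,w')+CN^{-5}.\tag{C.5}$$

We will use the following Gaussian identity. Under a reference regression function $f_0$, the one-observation likelihood ratios of $f$ and $f'$ have inner product

$$\mathbb E_X\exp\{(f-f_0)(f'-f_0)/\sigma^2\}.\tag{C.6}$$

Our reference is $f_0=1_{\mathcal N^c}v_0$.

### C.4 CHANGING THE SIGN ONE BLOCK AT A TIME

Partition the near indices into at most $\lceil\Lambda\rceil\le2\Lambda$ blocks, each of size at most $\lceil h^{-p}\rceil$. Let $\mathbb P_j$ be the data law when $w\sim\pi$, the first $j$ blocks have sign $+$, and the remaining blocks have sign $-$. The first and last of these laws are the two mixtures we wish to compare.

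Fix a block $j$, of size $n'$, and let $\mathcal D$ denote all data outside it. The pair $(w,\mathcal D)$ has the same law under $\mathbb P_{j-1}$ and $\mathbb P_j$. Let $\nu_{\mathcal D}$ be the posterior of $w$. Write $\mathbb P_{\rm post}$ and $\mathbb E_{\rm post}$ for the law and expectation obtained by drawing $\mathcal D$ and then drawing $w,w'$ independently from $\nu_{\mathcal D}$.

Given $\mathcal D$, the block has likelihood ratio $\int\mathcal L_{w,\pm}\,d\nu_{\mathcal D}(w)$, where $\mathcal L_{w,\pm}$ is its likelihood ratio at fixed $w$. Cauchy–Schwarz and (C.6) give

$$\begin{aligned}4\,\mathrm{TV}(\mathbb P_{j-1},\mathbb P_j)^2&\le\mathbb E_{\mathcal D}\Big\|\int(\mathcal L_{w,+}-\mathcal L_{w,-})\,d\nu_{\mathcal D}(w)\Big\|_{L^2(\mathrm{ref})}^2\\&=2\,\mathbb E_{\rm post}\big[(\mathsf{ch}+\mathsf{sh})^{n'}-(\mathsf{ch}-\mathsf{sh})^{n'}\big]\\&\le C\,\mathbb E_{\rm post}\kappa(w,w')+CN^{-4}.\end{aligned}\tag{C.7}$$

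The last step uses the mean value theorem, (C.5) and $n'\le\min\{N,2h^{-p}\}$.

**Lemma C.3** (Posterior draws stay apart)**.** *There is $C_3\ge1$ such that, for sufficiently small $\theta$ and all $0<t\le1$,*

$$\mathbb P_{\rm post}(|w-w'|\le t)\le(C_3t)^{q/4}.$$

*Proof.* Let $\ell_w$ be the likelihood ratio of $\mathcal D$ at $w$, and put

$$\bar\ell=\int\ell_w\,d\pi(w),\qquad A=\iint_{|w-w'|\le t}\ell_w\ell_{w'}\,d\pi(w)\,d\pi(w').$$

Since $A\le\bar\ell^{\,2}$, Bayes' formula gives

$$\mathbb P_{\rm post}(|w-w'|\le t)=\mathbb E_{\rm ref}[A/\bar\ell]\le\mathbb E_{\rm ref}\sqrt A\le(\mathbb E_{\rm ref}A)^{1/2}.\tag{C.8}$$

By (C.6), each near observation contributes a factor $\mathsf{ch}+\mathsf{sh}$ to $\mathbb E_{\rm ref}\ell_w\ell_{w'}$, whatever its sign. Each far observation contributes at most $1+C\gamma^2\eta^2$. Indeed, $|v_w-v_0|\le2G$, and $\mathbb E(v_w-v_0)^2\le C\gamma^2\eta^2$ because $g_0$ is Lipschitz.

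By (C.3), $N\gamma^2\eta^2\le Cq$ and $\Lambda h^{2s}\le C_0q\,h^{2s}\log(1/h)\le Cq$. Hence (C.5) yields

$$\mathbb E_{\rm ref}\ell_w\ell_{w'}\le\exp\{C_1q+C_1\Lambda\kappa(w,w')\}.$$

If $|w-w'|\ge K^{-1/2}$, then $\Lambda\kappa\le C_0q\,e^{-K/32}\log K\le Cq$. Otherwise, provided $C_0C_1\theta\le\frac14$, we have $e^{C_1\Lambda}\le K^{q/4}\le|w-w'|^{-q/2}$. In both cases,

$$\mathbb E_{\rm ref}\ell_w\ell_{w'}\le e^{C_2q}|w-w'|^{-q/2}\qquad\text{whenever }0<|w-w'|\le1.$$

Integrating in polar coordinates around $w$ gives

$$\mathbb E_{\rm ref}A\le e^{C_2q}\int_0^tq\,y^{q/2-1}dy=2e^{C_2q}t^{q/2}.$$

Now (C.8) proves the lemma with $C_3=4e^{2C_2}$. □

### C.5 PROOF OF THE LOWER BOUND IN THEOREM 2

Lemma C.3 gives $\mathbb E_{\rm post}\kappa\le(C_3t)^{q/4}+e^{-K^2t^2/32}$ for every block and every $t\in(0,1]$. Summing total variation distances over the blocks, (C.7) shows that the two modified mixtures satisfy

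$$\mathrm{TV}^2\le C\Lambda^2\{(C_3t)^{q/4}+e^{-K^2t^2/32}\}+CN^{-2}.\tag{C.9}$$

Assume $C_0\theta\le1$ and $C_3\sqrt\theta\le1$. There are two cases.

*Case $q\le\log K$.* Then $\Lambda\le\log^2K$. With $t=K^{-1/2}$, the first term of (C.9) is at most

$$C\log^4K\,\{(C_3K^{-1/2})^{1/4}+e^{-K/32}\}.$$

*Case $q>\log K$.* Then $\Lambda\le q^2$, and also $\Lambda\le e^{\theta^2K^2}$. With the constant $t=e^{-4}/C_3$, the first term is at most

$$Cq^4e^{-q}+C\exp\{(2\theta^2-t^2/32)K^2\}.$$

Since $K\ge1/\theta$, both bounds tend to zero uniformly as $\theta\to0$. Fix $\theta$ small and then $N_0$ large. By Section C.3, the original two mixtures are then at total variation distance at most $\frac12$.

Their targets $g_\pm(0)$ differ by $2a_0h^s$, so Le Cam's inequality gives $\mathfrak R\ge a_0^2h^{2s}/4$. Together with (C.2) and $\mathfrak h(\delta)\le C\mathfrak h(\eta)$, this proves

$$\mathfrak R(N,d,\gamma)\ge c\,\mathfrak h(\delta)^{2s}.\qquad\square$$
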